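# Noise amplification at degenerate vertices: a feasible pattern with a dimension-free bound, and the asymptotic cost of improving it

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a vertex where $n+k$ linear inequalities are active in $\mathbb{R}^n$, the cone of feasible directions may have on the order of $n^{k+1}$ extreme rays. We ask how much accuracy is lost if a noisy objective function is sampled along fewer feasible directions. Directions are normalized by a hyperplane section of the cone, and the objective is linear up to an arbitrary perturbation of size at most $\nu$. Polling every extreme ray finds the best slope to within $2\nu$. We prove that $n+k$ directions, computed by linear programming, always find it to within $2(k+1)\nu$, whatever the dimension and the conditioning of the constraints. We then determine the trade-off for fixed $k$ and $n\to\infty$. If the budget grows faster than $n^t$ and more slowly than $n^{t+1}$, for an integer $1\le t\le k+1$, then the optimal error of adaptive randomized methods on the worst cone tends to exactly $2(k+1)\nu/t$. We also show that the pseudo-inverse pattern of the algorithm PSIFA may contain no feasible direction at a degenerate vertex. With the new pattern, limit points of unsuccessful iterates are stationary, provided that the objective is bounded below and is continuously differentiable up to noise that vanishes faster than the step length.

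**Keywords:** Derivative-free optimization; degenerate linear constraints; noisy optimization; stencil gradient; polytopes with few facets; minimax bounds.

**AMS Subject Classification:** 90C56; 90C30; 65K05; 52B11

## 1 Introduction

Pattern search methods for linearly constrained problems sample the objective function along generators of a cone of feasible directions. If the normals of the nearby constraints are linearly independent, Lewis and Torczon [13] obtain the generators by inverting a matrix. The degenerate case was treated by Lewis, Shepherd and Torczon [12] and by Abramson, Brezhneva, Dennis and Pingel [1]. It involves the extreme rays of the cone, which can be far more numerous than the constraints. Later work uses random subsets of the generators [8], polling sets that represent feasible displacements with bounded nonnegative coefficients [16], or retractions onto the feasible set [10].

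Diniz-Ehrhardt, Ferreira and Santos [5] consider degeneracy together with noise. Their algorithm, PSIFA, replaces the inverse in the pattern of [13] by a Moore–Penrose pseudo-inverse. It thus uses only one pair of directions per constraint. As in Kelley's implicit filtering [9], the sampled values also yield a stencil gradient. This design suggests the following question.

*Can one feasible direction per constraint take the place of all the extreme rays when the function values are noisy, and at what loss of accuracy?*

The pseudo-inverse directions cannot do so, because all of them may be infeasible (Proposition 3.1 and Section 5). We show that other directions can. The loss is governed by the *degree of degeneracy* $k$, which is the number of constraints minus the dimension $n$. Our measure of loss concerns a linear objective with bounded noise, with directions normalized by a hyperplane section of the cone. Relative to the guarantee of a poll of all the extreme rays, $n+k$ evaluations amplify the noise by at most $k+1$. For fixed $k$ and $n\to\infty$, no method with $o(n^2)$ evaluations attains a smaller constant on every cone. As the budget passes the orders $n^2,n^3,\dots,n^{k+1}$, the optimal limiting factor drops to
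$$\frac{k+1}{2},\quad\frac{k+1}{3},\quad\dots,\quad 1 .$$

The closest results known to us concern general feasible sets and depend on the dimension. Hough and Roberts [7] build accurate linear models from feasible samples. Lattimore, Szepesvári and Weisz [11] optimize an approximately linear function with amplification $O(\sqrt n)$ from $O(n\log\log n)$ evaluations. The spanners of Bhaskara, Mahabadi and Vakilian [3] reduce this number to $3n$. For symmetric convex bodies in high dimension, Barvinok [2] obtains an approximation factor $O(\sqrt{n/t})$ with $O(n^t)$ points. The construction of Du, Kakade, Wang and Yang [6], as adapted in [11], shows that polynomial budgets cannot improve on the order $\sqrt{n/\log n}$ in general. Dong and Yang [4] avoid this obstruction by assuming that the unknown gradient is sparse. We assume nothing about the gradient. Our bound improves on the order $\sqrt n$ whenever $k=o(\sqrt n)$, and for fixed $k$ we obtain the exact limiting constants.

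Two geometric facts underlie the results, and we have not found either in the literature. First, every polytope of dimension $n-1$ with $n+k$ facets is contained in a translate of $k+1$ times the convex hull of $n+k$ of its points. Second, such a polytope is approximated by the convex hull of a number of affine images of products of $k+1$ simplices, and this number does not depend on $n$. The tools are classical: trace duality, as used for projection constants [17], the Gale transform [18], and Auerbach bases [14].

The paper is organized as follows. Section 2 fixes the problem and the measure of accuracy. Section 3 presents the pattern, its stencil gradient and the resulting algorithm. Section 4 contains the convergence result and the matching bounds on the amplification of noise. Examples are worked out in Section 5, and Section 6 discusses limitations.

We write $M^+$ for the pseudo-inverse of a matrix $M$, $\mathbf 1$ for the vector of ones, and $e_i$ for the coordinate vectors. Inequalities and absolute values of vectors and matrices are taken entrywise.

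## 2 Background

As in [5], consider
$$\min\ f(x)=f_s(x)+\Phi(x)\quad\text{s.t.}\quad x\in\Omega=\{x\mid h_i^\top x\ge \ell_i,\ i\in\mathcal I\}, \tag{1}$$
where $\mathcal I$ is finite, $\|h_i\|_2=1$, $f_s$ is smooth and $\Phi$ is the noise. Equalities are written as pairs of inequalities. The function $f$ may be evaluated only in $\Omega$. For $x\in\Omega$ and $\epsilon\ge0$, let
$$\mathcal I(x,\epsilon)=\{i\mid h_i^\top x-\ell_i\le\epsilon\},\qquad \mathcal K^\circ(x,\epsilon)=\{d\mid h_i^\top d\ge0,\ i\in\mathcal I(x,\epsilon)\}.$$
The point $x$ is *stationary* if $\nabla f_s(x)^\top d\ge0$ for all $d\in\mathcal K^\circ(x,0)$.

The cone $\mathcal K^\circ(x,\epsilon)$ is the orthogonal sum of its lineality space and a pointed cone $K$. Take orthonormal coordinates on the span of $K$, and delete the inequalities that vanish on this span. In particular, all equalities are deleted. Unless $K$ is $\{0\}$ or a ray, we arrive at the following situation.

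**Definition 2.1.** *(Admissible pair)* Let $n\ge2$, $k\ge0$ and $m=n+k$. A pair $(A,c)\in\mathbb R^{m\times n}\times\mathbb R^n$ is *admissible of type $(n,k)$* if $A$ has rank $n$, $A\bar d>0$ for some $\bar d$, and $c^\top d>0$ for every nonzero $d$ in $K=\{d\mid Ad\ge0\}$. Its *section* is the polytope
$$P=\{d\in K\mid c^\top d=1\}.$$

The rows of $A$ are denoted by $a_i^\top$. By Stiemke's lemma,
$$c=A^\top w\quad\text{for some } w>0. \tag{2}$$
The vertices of $P$ generate the extreme rays of $K$. Up to an affine isomorphism, every polytope of dimension $n-1$ with $n+k$ facets is such a section.

The difference quotient $(f(x+\alpha d)-f(x))/\alpha$ equals $\nabla f_s(x)^\top d$ up to an error due to noise and curvature. We isolate the task of finding a good direction from such data, with the error scaled to one.

**Definition 2.2.** *(Minimax loss)* A *method with budget $N$* knows $(A,c)$ and evaluates
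$$F(d)=g^\top d+\phi(d),\qquad |\phi|\le1,$$
at no more than $N$ points of $\{d\in K\mid c^\top d\le1\}$. The vector $g$ and the Borel function $\phi$ are unknown. The method may be adaptive and randomized. It returns $\hat d\in P$, and its *loss* is $g^\top\hat d-\min_{d\in P}g^\top d$. We set
$$\mathcal L(n,k,N)=\sup_{(A,c)}\ \inf_{\text{methods}}\ \sup_{g,\phi}\ \mathbb E[\text{loss}],$$
where $(A,c)$ ranges over the admissible pairs of type $(n,k)$.

Errors of size $\nu$ multiply the loss by $\nu$. Evaluating all the vertices of $P$ and returning the best one has loss at most $2$.

## 3 The shifted pattern algorithm

### 3.1 Building the pattern

At a vertex, PSIFA uses the columns of $\pm V(V^\top V)^+$ with $V=-A^\top$. These are the columns of $\pm A^+$. We first identify which of them are feasible.

**Proposition 3.1.** *Let $(A,c)$ be admissible, and assume that no row of $A$ is a nonnegative combination of the others. Then $-A^+e_j\notin K$ for every $j$. Moreover, $A^+e_j\in K$ if and only if $a_j$ is outside the span of the other rows. If $k\ge1$, the feasible columns of $\pm A^+$ do not generate $K$.*

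*Proof.* The matrix $H=AA^+$ is the orthogonal projector onto the range of $A$. Since $H_{jj}=a_j^\top(A^\top A)^{-1}a_j>0$, we have $-A^+e_j\notin K$.

The row $a_j$ is outside the span of the others exactly when $e_j$ is in the range of $A$, that is, when $H_{jj}=1$. In that case $He_j=e_j\ge0$. If $H_{jj}<1$ and $He_j\ge0$, then $A^\top H=A^\top$ gives
$$(1-H_{jj})a_j=\sum_{i\ne j}H_{ij}a_i,$$
contrary to the assumption.

Finally, if $n$ rows were each outside the span of the others, the remaining $k$ rows would be zero. This is impossible for $k\ge1$. Hence fewer than $n$ columns are feasible, and they cannot generate the $n$-dimensional cone $K$. □

We allow an arbitrary left inverse of $A$ and shift its columns along a common vector $v$ until they become feasible. The smallest shift solves the linear program
$$\kappa=\min\{\,c^\top v\mid D\in\mathbb R^{n\times m},\ v\in\mathbb R^n,\ DA=I+vc^\top,\ AD\ge0\,\}. \tag{3}$$
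Indeed, by (2), the equality constraint says that $D-vw^\top$ is a left inverse of $A$.

**Theorem 3.2.** *For every admissible pair of type $(n,k)$, problem (3) has a solution, and $\kappa\le k$.*

*Proof.* For large $\tau$, the choice $v=\tau\bar d$, $D=A^++vw^\top$ is feasible, because $(A\bar d)w^\top$ has positive entries. The Lagrangian of (3), with multipliers $T\in\mathbb R^{n\times n}$ and $0\le M\in\mathbb R^{m\times m}$, is
$$c^\top v+\operatorname{tr}\big(T(DA-I-vc^\top)\big)-\operatorname{tr}(MAD).$$
The dual problem is therefore
$$\max\{\,-\operatorname{tr}T\mid AT=MA,\ T^\top c=c,\ M\ge0\,\}. \tag{4}$$
Identity matrices are feasible for (4). Thus both problems have solutions, with the same value.

Let $(T,M)$ be feasible for (4), and let $Z$ be the null space of $A^\top$, of dimension $k$. Since $A^\top M^\top=T^\top A^\top$, the space $Z$ is invariant under $M^\top$, and the induced map on $\mathbb R^m/Z$ is similar to $T^\top$. Hence
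$$0\le\operatorname{tr}M=\operatorname{tr}T+\operatorname{tr}(M^\top|_Z). \tag{5}$$

Consider the set of multipliers $W=\{u\ge0\mid A^\top u=c\}$. It is bounded, since $u^\top A\bar d=c^\top\bar d$ on $W$ and $A\bar d>0$. It contains the positive vector $w$, so $W-W$ is a bounded neighborhood of the origin in $Z$. For $u\in W$ we have $M^\top u\ge0$ and $A^\top M^\top u=T^\top c=c$. Thus $M^\top$ maps $W$ into itself, and also $W-W$ into itself.

The powers of $M^\top|_Z$ are consequently bounded, and its $k$ eigenvalues have modulus at most one. Now (5) gives $-\operatorname{tr}T\le k$. □

**Procedure for building the shifted pattern**

*Input:* an admissible pair $(A,c)$.

**Step 1.** Compute a solution $(D,v)$ of (3).

**Step 2.** For each nonzero column $d^i$ of $D$, set $\sigma_i=c^\top d^i>0$ and $y^i=d^i/\sigma_i\in P$.

*Output:* at most $m$ directions $y^i$, with weights $\sigma_i$.

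Sums involving $\sigma_i$ or $y^i$ run over the nonzero columns.

**Corollary 3.3.** *For $d\in P$, the numbers $\lambda_i(d)=\sigma_i\,a_i^\top d$ satisfy*
$$d+v=\sum_i\lambda_i(d)\,y^i,\qquad \lambda_i(d)\ge0,\qquad\sum_i\lambda_i(d)=1+\kappa\le k+1. \tag{6}$$
*In particular, $P$ is contained in a translate of $(k+1)\operatorname{conv}\{y^i\}$.*

*Proof.* The first identity is $D(Ad)=d+v$. Multiplying it by $c^\top$ gives the sum of the coefficients, which are nonnegative because $Ad\ge0$. The last assertion follows by adding $(k-\kappa)y$ to both sides, for a fixed pattern direction $y$. □

### 3.2 The stencil gradient step

Given approximations $\Delta_i$ of the slopes along the directions $y^i$, define
$$\hat g=\sum_i\sigma_i\Delta_i\,a_i,\qquad \hat d\in\arg\min_{d\in P}\hat g^\top d. \tag{7}$$
For $k=0$ one may take $D=A^{-1}$ and $v=0$. The $y^i$ are then the generators of [13], and $\hat g$ is the usual stencil gradient.

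**Proposition 3.4.** *If $|\Delta_i-g^\top y^i|\le\nu$ for all $i$, then*
$$|(\hat g-g)^\top(d-d')|\le2(k+1)\nu\qquad\text{for all } d,d'\in P, \tag{8}$$
*and $g^\top\hat d\le\min_{d\in P}g^\top d+2(k+1)\nu$. In particular,*
$$\mathcal L(n,k,n+k)\le2(k+1).$$

*Proof.* By (6), for $d\in P$,
$$\hat g^\top d=\sum_i\lambda_i(d)\Delta_i=g^\top d+g^\top v+\sum_i\lambda_i(d)(\Delta_i-g^\top y^i).$$
The last sum has modulus at most $(k+1)\nu$. The term $g^\top v$ cancels in a difference, which proves (8). The bound on the loss follows because $\hat g^\top(\hat d-d)\le0$ for all $d\in P$. □

This method is deterministic and its samples are fixed in advance. It requires two linear programs of polynomial size, and no knowledge of $\nu$.

### 3.3 The algorithm

We combine the new pattern with the nonmonotone acceptance test of [5]. For each index set $\mathcal I(x,\epsilon)$ that occurs, fix the following objects once:

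- an orthonormal basis of the lineality space;
- a section $P$ of the pointed part, scaled to lie in the Euclidean unit ball;
- the shifted pattern of that section.

All directions are regarded as vectors in the original space.

**Algorithm 1: Shifted pattern search**

**Input.** $x^0\in\Omega$, $\alpha_0>0$, $\gamma>0$, $p>1$, $\rho_1\ge1$, $\rho_2\in(0,1)$, and a summable sequence $\eta_j\ge0$.

**For** $j=0,1,\dots$ **do**

**Step 1.** Select the objects associated with $\mathcal I(x^j,\alpha_j)$.

**Step 2.** Compute $\Delta_i=(f(x^j+\alpha_jy^i)-f(x^j))/\alpha_j$, and obtain $\hat d$ from (7). Let $\mathcal P^j$ consist of $\hat d$, the $y^i$, and the basis vectors with their opposites.

**Step 3.** Let $f^+=\min_{d\in\mathcal P^j}f(x^j+\alpha_jd)$. If $f^+\le f(x^j)-\gamma\alpha_j^p+\eta_j$, the iteration is *successful*. In that case choose $x^{j+1}\in\Omega$ with $f(x^{j+1})\le f^+$, and choose $\alpha_{j+1}\in[\alpha_j,\rho_1\alpha_j]$. Otherwise set $x^{j+1}=x^j$ and $\alpha_{j+1}=\rho_2\alpha_j$.

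**Remarks concerning Algorithm 1:**

1. *Trivial cones.* If the pointed part is a ray, the single point of $P$ serves as both the pattern and $\hat d$. If it is $\{0\}$, these are omitted. An iteration with empty $\mathcal P^j$ is unsuccessful.
2. *Feasibility.* Each $d\in\mathcal P^j$ belongs to $\mathcal K^\circ(x^j,\alpha_j)$ and has norm at most one. The other constraints have slack greater than $\alpha_j$, so every trial point is feasible.
3. *Acceleration.* The freedom in Step 3 accommodates the quasi-Newton step of [5].

## 4 Convergence and noise analysis

We begin with convergence, which follows from Proposition 3.4 by the usual argument for unsuccessful iterations. As in [5, 9], let $\nu_j$ be the maximum of $|\Phi|$ over $x^j$ and the points $x^j+\alpha_jd$, $d\in\mathcal P^j$.

**Proposition 4.1.** *Assume that $f$ is bounded below on $\Omega$ and that $f_s$ is continuously differentiable. Then $\alpha_j\to0$, and Algorithm 1 has infinitely many unsuccessful iterations. If $x^j\to x^*$ and $\nu_j/\alpha_j\to0$ along a subsequence of them, then $x^*$ is stationary.*

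*Proof.* The sum of $\gamma\alpha_j^p$ over the successful iterations is at most $f(x^0)-\inf_\Omega f+\sum_j\eta_j$. If there are finitely many successes, $\alpha_j$ eventually decreases geometrically. Otherwise $\alpha_j$ is at most $\rho_1$ times the step length of the latest earlier success, which tends to zero. In both cases $\alpha_j\to0$. Since successes do not reduce the step length, there are infinitely many failures.

Pass to a further subsequence on which $\mathcal I(x^j,\alpha_j)$ is constant, and put $g=\nabla f_s(x^*)$. By the mean value theorem and the assumption on the noise, there are $\zeta_j\to0$ such that
$$\left|\frac{f(x^j+\alpha_jd)-f(x^j)}{\alpha_j}-g^\top d\right|\le\zeta_j,\qquad d\in\mathcal P^j.$$
Failure gives $g^\top d\ge-\gamma\alpha_j^{p-1}-\zeta_j$ on $\mathcal P^j$. In the limit, $g$ is orthogonal to the lineality space. If the pointed part is nonzero, Proposition 3.4 gives
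$$\min_{d\in P}g^\top d\ge-\gamma\alpha_j^{p-1}-(2k+3)\zeta_j\to0.$$
For a ray this inequality is immediate, with $k=0$.

Hence $g^\top d\ge0$ on the constant cone $\mathcal K^\circ(x^j,\alpha_j)$. Its defining constraints are all active at $x^*$, because $\alpha_j\to0$. This cone therefore contains $\mathcal K^\circ(x^*,0)$. □

We turn to the effect of a larger budget. The lower bound hides a randomly planted optimum under the noise, following the general scheme of [6, 11]. Here the feasible set is a product of simplices.

**Theorem 4.2.** *(Lower bound) Let $q=\lceil n/(k+1)\rceil$. For every integer $t\ge1$ and every $\delta>0$,*
$$\mathcal L(n,k,N)\ge\frac{2(k+1)}{t+\delta}\left(1-\frac1q-\frac{N}{\delta\,q^{t+1}}\binom{k+1}{t+1}\right). \tag{9}$$

*Proof.* Since $q=\lfloor m/(k+1)\rfloor$, the coordinates of $\mathbb R^m$ can be split into $k+1$ blocks of size at least $q$. The vectors whose block sums are all equal form a subspace of dimension $n$. Let the columns of $A$ be a basis of it, and identify $d$ with $s=Ad$. Let $c^\top d$ be the common block sum. This pair is admissible, and $P$ is a product of $k+1$ probability simplices.

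Choose independently a uniformly distributed index $i_a$ in each block $a=0,\dots,k$. Define
$$\psi(s)=\sum_{a=0}^ks_{i_a},\qquad g^\top d=c^\top d-\frac{2\psi(s)}{t+\delta}.$$
Set $F(d)=0$ if $|g^\top d|\le1$, and $F(d)=g^\top d$ otherwise. The noise is then bounded by one. The maximum of $\psi$ on $P$ is $k+1$, so an output $\hat s$ has loss
$$\frac{2\,(k+1-\psi(\hat s))}{t+\delta}. \tag{10}$$
Every query has the form $\rho y$, with $0\le\rho\le1$ and $y\in P$. Its answer is zero whenever $\psi(y)\le t+\delta$.

For fixed $y\in P$, the variables $Z_a=y_{i_a}$ are independent, lie in $[0,1]$, and have means at most $1/q$. On $[0,1]^{k+1}$ we have
$$\sum_aZ_a-t\le\sum_{|S|=t+1}\ \prod_{a\in S}Z_a .$$
Indeed, both sides are affine in each variable, so it suffices to check the vertices of the cube. At a vertex with $r$ ones the inequality reads $r-t\le\binom r{t+1}$, which is true. Markov's inequality, applied to the right-hand side, gives
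$$\mathbb P\big(\psi(y)>t+\delta\big)\le\theta:=\frac{1}{\delta q^{t+1}}\binom{k+1}{t+1}. \tag{11}$$

Fix the internal randomness of a method, and run it with all answers equal to zero. Its queries and its output $s^0$ are then independent of the indices $i_a$. By (11), the true run differs from this one with probability at most $N\theta$. Consequently,
$$\mathbb E\,\psi(\hat s)\le\mathbb E\,\psi(s^0)+(k+1)N\theta\le(k+1)(1/q+N\theta).$$
Insert this in (10) and average over the internal randomness. Some choice of the indices has expected loss at least the average, which proves (9). □

For the matching upper bound, we show that every section is approximated by a bounded number of product structures. A *product family* in $P$ is a Minkowski sum
$$Y=X_0+\dots+X_k\subset P,\qquad X_a\subset\mathbb R^n,\quad 1\le|X_a|\le m.$$

**Lemma 4.3.** *Let $k\ge1$ and $\varepsilon\in(0,1)$. There is a number $J=J(k,\varepsilon)$ with the following property. Every section $P$ of type $(n,k)$ has a collection of at most $J$ product families such that, for each vertex $z$ of $P$, one of the families meets $(1-\varepsilon)z+\varepsilon P$.*

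*Proof.* By (2), we may rescale the rows of $A$ so that $c=A^\top\mathbf 1$. Identify $\mathbb R^n$ with the range $L$ of $A$. Choose $B\in\mathbb R^{k\times m}$ with null space $L$. Then
$$P=\{s\in\mathbb R^m\mid s\ge0,\ Bs=0,\ \mathbf 1^\top s=1\}.$$

*A norm adapted to the constraints.* For $b\in\mathbb R^k$, put
$$\|b\|=\min\{\mathbf 1^\top s\mid s\in L,\ 0\le u\le s,\ Bu=b\}. \tag{12}$$
This linear program is feasible, since $B$ is onto and $L$ contains a positive vector. Its value is subadditive and positively homogeneous, and vanishes only for $b=0$. Replacing $u$ by $s-u$ shows that $\|-b\|=\|b\|$. Thus (12) defines a norm. Taking $u=s_ie_i$ gives
$$\|B(s_ie_i)\|\le1\qquad\text{for all } s\in P \text{ and all } i. \tag{13}$$

*Restoring feasibility.* By Auerbach's lemma [14], this norm has a basis of unit vectors $b^1,\dots,b^k$ whose coordinate functionals satisfy $|\beta_l(b)|\le\|b\|$. Let $(u^l,s^l)$ solve (12) for $b^l$, so that $s^l\in P$. Define
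$$\bar s=\frac1k\sum_ls^l\in P,\qquad Rb=\sum_l\beta_l(b)u^l.$$
Then $BR=I$ and $|Rb|\le k\|b\|\,\bar s$. The linear map
$$\Pi u=u-RBu-\big(\mathbf 1^\top(u-RBu)\big)\bar s$$
takes values in $L$ and satisfies $\mathbf 1^\top\Pi u=0$.

Put $\delta=\varepsilon/(2k+1)$, and suppose that
$$u\ge0,\qquad\|Bu\|\le\delta,\qquad\mathbf 1^\top u\le1+\delta. \tag{14}$$
Then $\Pi u\ge u-k\delta\bar s-(1+\delta+k\delta)\bar s=u-(1+\varepsilon)\bar s$. Therefore the affine map $\Psi(u)=\bar s+(1-\varepsilon)\Pi u$ satisfies
$$\Psi(u)\ge(1-\varepsilon)u\qquad\text{and}\qquad\Psi(u)\in P. \tag{15}$$

*The families.* Call $(Bu,\mathbf 1^\top u)\in\mathbb R^{k+1}$ the *signature* of $u$, and give $\mathbb R^{k+1}$ the norm $\max\{\|b\|,|\tau|\}$. By the standard volume bound [15], its unit ball is covered by at most
$$H=\big(1+4(k+1)/\delta\big)^{k+1}$$
closed balls of radius $\delta/(2k+2)$. For each such ball $Q$ and each index $i$, take the largest $\tau\ge0$ for which $\tau e_i$ has signature in $Q$, if there is one. Let $E(Q)$ be the set of these vectors $\tau e_i$. It has at most $m$ elements.

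A vertex $z$ of $P$ is a basic solution of $k+1$ equations, so it has at most $k+1$ nonzero entries. Write $z=\xi_0+\dots+\xi_k$, where each $\xi_a$ is zero or of the form $z_ie_i$. By (13), the signature of $\xi_a$ lies in the unit ball, and hence in some covering ball $Q_a$.

For any $u\in E(Q_0)+\dots+E(Q_k)$, the signature of its $a$-th summand is within $\delta/(k+1)$ of that of $\xi_a$. The signature of $u$ is thus within $\delta$ of the signature $(0,1)$ of $z$, and (14) holds. By (15), the sets
$$X_a=\frac{\bar s}{k+1}+(1-\varepsilon)\,\Pi E(Q_a)\subset L$$
define a product family in $P$.

By the maximality in the definition of $E(Q_a)$, one of these vectors $u$ satisfies $u\ge z$. For this $u$, the vector $\Psi(u)-(1-\varepsilon)z$ is nonnegative, belongs to $L$, and has entries summing to $\varepsilon$. It therefore lies in $\varepsilon P$.

The family depends only on $(Q_0,\dots,Q_k)$. Hence at most $J=H^{k+1}$ families arise. □

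On these families we use an ordinary exchange search with sufficient decrease.

**Procedure for searching the families**

*Input:* the families of Lemma 4.3, the tolerance $\varepsilon$, and an integer $1\le t\le k+1$.

**Step 1.** In each family, start at any point $y=x_0+\dots+x_k$, with $x_a\in X_a$.

**Step 2.** Evaluate $F$ at all points obtained by replacing at most $t$ of the summands. If some value is smaller than $F(y)-\varepsilon$, move to that point and repeat this step. Otherwise $y$ is the final point of the family.

*Output:* a final point $\hat y$ with the smallest value of $F$.

**Lemma 4.4.** *Assume that $|g^\top d|\le G$ and $|F(d)-g^\top d|\le1$ on $P$, and put $\lambda=(k+1)/t$. The procedure uses at most $J\,2^{k+1}\big(1+(2G+2)/\varepsilon\big)m^t$ evaluations, and*
$$g^\top\hat y\le\min_{d\in P}g^\top d+2\lambda+(\lambda+2G)\varepsilon.$$

*Proof.* Each execution of Step 2 takes at most $\binom{k+1}{t}m^t$ evaluations. Since $|F|\le G+1$, there are at most $(2G+2)/\varepsilon$ moves in each family. This gives the count.

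Let $z$ be an optimal vertex. Choose a family containing a point $y'=\sum_ax'_a$ of $(1-\varepsilon)z+\varepsilon P$, so that $g^\top y'\le g^\top z+2G\varepsilon$. Let $y=\sum_ax_a$ be the final point of this family. For each $t$-element set $S\subset\{0,\dots,k\}$, the point
$$y^S=y+\sum_{a\in S}(x'_a-x_a)$$
was polled, and $F(y^S)\ge F(y)-\varepsilon$. The average $\bar y$ of these points is $y+(y'-y)/\lambda$. Hence $y'=\lambda\bar y-(\lambda-1)y$, and
$$g^\top y'\ge\lambda\big(F(y)-\varepsilon-1\big)-(\lambda-1)\big(F(y)+1\big)=F(y)+1-\lambda(2+\varepsilon).$$
The result follows from $F(y)+1\ge F(\hat y)+1\ge g^\top\hat y$. □

The gradient may be arbitrarily large compared with the noise, so the bound $G$ must be removed. We use the shifted pattern to tilt the section.

**Theorem 4.5.** *(Upper bound) For $k\ge1$ and $\beta\in(0,1)$ there is a constant $C(k,\beta)$ such that, for all $n\ge2$ and all integers $1\le t\le k+1$,*
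$$\mathcal L(n,k,N)\le\frac{2(k+1)}t+\beta\qquad\text{whenever } N\ge C(k,\beta)\,n^t.$$
*The bound is achieved by a deterministic method that evaluates only points of $P$.*

*Proof.* Put $\Gamma=2(k+1)$, $\Gamma'=2\Gamma+3$ and $\lambda=(k+1)/t$. Evaluate $\Delta_i=F(y^i)$, compute $\hat g$ and $\hat d$ from (7), and evaluate $F(\hat d)$. Define
$$r=\hat g-(\hat g^\top\hat d)\,c,\qquad\omega=F(\hat d)+\Gamma+2,\qquad g'=g-\omega c.$$
The method knows $r$ and $\omega$. On $P$ we have $r^\top d=\hat g^\top(d-\hat d)\ge0$ and
$$g'^\top d=g^\top(d-\hat d)-\phi(\hat d)-\Gamma-2.$$
By (8),
$$-\Gamma'\le g'^\top d\le r^\top d\qquad\text{for all } d\in P. \tag{16}$$
Let $z$ minimize $g^\top d$ on $P$, and put $\mu=g'^\top z$. Comparison with $\hat d$, together with (8) and (16), gives
$$-\Gamma'\le\mu\le-\Gamma-1,\qquad 0\le r^\top z\le\Gamma. \tag{17}$$

Set $G=2\Gamma\Gamma'/\beta$ and $c'=c+r/G$. The pair $(A,c')$ is admissible, because $r^\top d\ge0$ on $K$. Let $P'$ be its section. For $y\in P'$, we have $0<c^\top y\le1$ and $r^\top y\le G$. Applying (16) to $y/(c^\top y)$ shows that $|g'^\top y|\le G$. Moreover,
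$$F'(y)=(c^\top y)\left[F\!\left(\frac{y}{c^\top y}\right)-\omega\right]$$
satisfies $|F'(y)-g'^\top y|\le1$ and costs one evaluation in $P$. Since $z/(c'^\top z)\in P'$, (17) yields
$$\min_{y\in P'}g'^\top y\le\frac{\mu}{1+\Gamma/G}\le\mu+\frac{\Gamma\Gamma'}G=\mu+\frac\beta2 .$$

Apply Lemma 4.4 to $P'$, $g'$ and $F'$, with $\varepsilon=\beta/(2(k+1+2G))$. The result is a point $\hat y\in P'$ with
$$g'^\top\hat y\le\mu+2\lambda+\beta<0,$$
where the last inequality uses (17) and $2\lambda\le\Gamma$. Return $d^+=\hat y/(c^\top\hat y)\in P$. As $0<c^\top\hat y\le1$ and $g'^\top\hat y<0$, we have $g'^\top d^+\le g'^\top\hat y$. The functions $g^\top d$ and $g'^\top d$ differ by a constant on $P$, so the loss is at most $2\lambda+\beta$.

The first stage takes at most $m+1$ evaluations. The numbers $G$, $\varepsilon$ and $J$ depend only on $k$ and $\beta$, and $m\le(k+1)n$. This gives the stated budget. □

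We can now state the main result.

**Theorem 4.6.** *Fix integers $k\ge0$ and $1\le t\le k+1$. Assume that $N_n/n^t\to\infty$ and, if $t\le k$, that $N_n/n^{t+1}\to0$. Then*
$$\lim_{n\to\infty}\mathcal L(n,k,N_n)=\frac{2(k+1)}{t}.$$
*For $t=1$, the assumption $N_n/n\to\infty$ may be replaced by $N_n\ge n+k$.*

*Proof.* The upper bound is Proposition 3.4 if $t=1$. If $t\ge2$, it follows from Theorem 4.5 by letting $\beta\downarrow0$. For fixed $\delta$, the expression in parentheses in (9) tends to one. Indeed, $q\ge n/(k+1)$, and the binomial coefficient vanishes when $t=k+1$. Letting $\delta\downarrow0$ gives the lower bound. □

The geometric statement in Corollary 3.3 is sharp in the same range. Fix $k$ and $\delta>0$, and take $o(n^2)$ points of the product of simplices. For large $n$, (11) with $t=1$ provides a function $\psi$ with values in $[0,1+\delta]$ at all these points. Its range on $P$ is $[0,k+1]$, so their convex hull must be dilated by at least $(k+1)/(1+\delta)$ to cover a translate of $P$.

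When $k$ is allowed to grow, the loss is still determined up to a factor of order $\log N$.

**Corollary 4.7.** *For all $n\ge2$, $k\ge0$ and $N\ge3n$,*
$$\frac{\min\{k+1,\lfloor\sqrt{n/2}\rfloor\}}{2\lceil\log_2N\rceil+4}\le\mathcal L(n,k,N)\le2\min\{k+1,\sqrt{3n}\}.$$

*Proof.* Repeating a row of $A$ shows that $\mathcal L$ is nondecreasing in $k$. Let $h$ be the numerator on the left. Apply (9) with $h-1$ in place of $k$, with $\delta=1$, and with $t=\lceil\log_2N\rceil+1$. Then $q\ge2h$, and the expression in parentheses is at least $1-\frac12-N2^{-t-1}\ge\frac14$. This proves the lower bound.

By [3, Theorem 3.6], every finite spanning subset of $\mathbb R^n$ contains at most $3n$ vectors that represent all its elements with coefficient vectors of Euclidean norm at most one. Apply this to the vertices of $P$, and let the selected ones be the columns of $U$. Then $\|U^+d\|_1\le\sqrt{3n}$ on $P$. The least-squares linear model built from these samples has error at most $\sqrt{3n}$ on $P$, so its minimizer has loss at most $2\sqrt{3n}$. If $k+1\le\sqrt{3n}$, then $n+k\le N$, and Proposition 3.4 also applies. □

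## 5 Worked examples

### 5.1 The three-dimensional test cones

The cones of [5, Section 5.2] have $m\ge4$ faces and an opening parameter $r>0$. Up to a common positive factor, their rows are
$$a_i=(-u_i,\rho),\qquad u_i=\Big(\cos\tfrac{(2i-1)\pi}m,\ \sin\tfrac{(2i-1)\pi}m\Big),\qquad\rho=r\cos\tfrac\pi m .$$
Each row defines a facet and lies in the span of the others. By Proposition 3.1, no column of $\pm A^+$ is feasible. The two null spaces that supply the other directions of PSIFA are trivial at the origin.

Start PSIFA at $x^0=0$, with $f_s(x)=\|x-e_3\|_2^2$ and $\Phi=0$. No poll point is feasible, so the quasi-Newton step is never attempted and every iterate is zero. However, $e_3$ is a feasible direction and $\nabla f_s(0)^\top e_3=-2$. Thus Proposition 4.8 and Theorem 4.11 of [5], in the version cited here, fail in the degenerate case. The proof of Proposition 3.1 of that paper shows that the cone lies in the positive span of the pattern. Convergence requires the generating directions themselves to be feasible.

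For these cones, problem (3) has an explicit solution. Take $c=e_3$. From $A^\top A=\operatorname{diag}(m/2,m/2,m\rho^2)$ we obtain $A^+e_i=(-2\rho u_i,1)/(m\rho)$. The shifted columns
$$d^i=\frac{1}{m\rho}(-2\rho u_i,\ 1+\kappa)$$
satisfy $DA=I+\kappa e_3e_3^\top$. They are feasible exactly when $1+\kappa\ge-2\min_{i,j}u_i^\top u_j$. The smallest such shift is
$$\kappa=1\quad(m\text{ even}),\qquad\kappa=2\cos(\pi/m)-1\quad(m\text{ odd}).$$
The rotation $T$ about the axis by the angle $2\pi\lfloor m/2\rfloor/m$ permutes the rows of $A$ and has trace $-\kappa$. By (4), this shift is optimal.

### 5.2 A high-dimensional cone

Let $P$ be the product of five simplices with $200$ vertices each. Then $m=1000$, $n=996$ and $k=4$. A poll of the $3.2\times10^{11}$ extreme rays guarantees loss at most $2$. The general bound obtained from [3] guarantees about $109$, with $2988$ evaluations. The shifted pattern guarantees $10$, with $1000$ evaluations. For a product of simplices, the same guarantee follows by varying one factor at a time. Proposition 3.4 provides it for every admissible pair of type $(996,4)$.

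## 6 Final remarks

One feasible direction per constraint can replace the extreme rays of a degenerate cone, at the price of multiplying the noise bound by at most $k+1$ (Theorem 3.2 and Proposition 3.4). For fixed $k$ and large dimension, products of simplices are asymptotically the worst sections in each budget range of Theorem 4.6. The optimal factor then takes the values $(k+1)/t$. Up to logarithmic factors, and for polynomial budgets, the effect of degeneracy saturates when $k$ reaches the order $\sqrt n$ (Corollary 4.7).

These results have limits. The optimality statements concern one direction-finding step, and do not determine the total complexity of minimizing a nonlinear function. Directions are normalized by a hyperplane, and we claim no dimension-free bound over the Euclidean unit ball. The constant $C(k,\beta)$ given by our proof is $(2k/\beta)^{O(k^2)}$, so the methods for $t\ge2$ are of theoretical interest. We have not tested Algorithm 1 numerically.

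Two questions remain open: whether $C(k,\beta)$ can be polynomial in $k$ for fixed $t$ and $\beta$, and how the loss behaves at the transitional budgets $N=\Theta(n^t)$, $t\ge2$.

## References

[1] M. A. Abramson, O. A. Brezhneva, J. E. Dennis Jr., and R. L. Pingel. Pattern search in the presence of degenerate linear constraints. *Optimization Methods and Software*, 23:297–319, 2008.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[4] J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? In *International Conference on Machine Learning*, 2023.

[5] M. A. Diniz-Ehrhardt, D. G. Ferreira, and S. A. Santos. A pattern search and implicit filtering algorithm for solving linearly constrained minimization problems with noisy objective functions. Preprint, version of December 5, 2017.

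[6] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *International Conference on Learning Representations*, 2020.

[7] M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. arXiv:2111.05443, 2021.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Computational Optimization and Applications*, 72:525–559, 2019.

[9] C. T. Kelley. *Implicit Filtering*. SIAM, Philadelphia, 2011.

[10] M. Kimiaei and A. Neumaier. A feasible point method for derivative-free linearly constrained optimization. arXiv:2611.28891, 2026.

[11] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *International Conference on Machine Learning*, 2020. arXiv:1911.07676.

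[12] R. M. Lewis, A. Shepherd, and V. Torczon. Implementing generating set search methods for linearly constrained minimization. *SIAM Journal on Scientific Computing*, 29(6):2507–2530, 2007.

[13] R. M. Lewis and V. Torczon. Pattern search methods for linearly constrained minimization. *SIAM Journal on Optimization*, 10(3):917–941, 2000.

[14] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, Berlin, 1977.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[16] L. Roberts and C. W. Royer. Work on polling sets for constrained direct search, as described in Appendix J.6 of *From Frank-Wolfe to Projected-Vertex Descent*, arXiv:2612.20602, 2026.

[17] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, Harlow, 1989.

[18] G. M. Ziegler. *Lectures on Polytopes*. Springer, New York, 1995.
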